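# The Price of Discarding History in Adaptive Predictive Control of Linear Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient model update needs memory roughly proportional to the number $N$ of agents, while least squares needs order $N^2$. We determine what this saving costs in closed loop over $T$ steps. The plant is an unknown static linear map with one bounded input per agent, a fixed number of sensors, and Gaussian noise. The costs are convex, Lipschitz and time-varying. The input cost is separable across agents, and the output cost is smooth of order $p\in[1,2]$. Let $\Gamma_p=N^{2p/(4+p)}T^{(4-p)/(4+p)}$. We give a controller that retains $O(N\log^2T)$ bits between steps and has regret $O(\Gamma_p+N^2\sqrt{T\log T})$ against the optimum for the true plant. Conversely, for large $T\ge N^4$, every controller with a memory budget between $N$ and $N^2/(\ln T)^{6+8/\delta}$ bits has worst-case regret at least $\Gamma_pT^{-\delta}$, even with an exact forecast of all future costs. When $N$ is subpolynomial but superpolylogarithmic in $T$, the optimal regret exponent with nearly linear memory is therefore $\max\{1/2,(4-p)/(4+p)\}$, against $1/2$ with unrestricted memory. Discarding history preserves the exponent exactly when $p\ge4/3$.

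*Keywords:* model identification, predictive control, online optimization, memory constraints, networked systems.

## I. Introduction

A predictive controller with an uncertain model must learn the plant while operating it. Consider $N$ agents that wish to solve

$$
\min_{u_1,\dots,u_T\in[-1,1]^N}\ \sum_{t=1}^T c_t(u_t),\qquad
c_t(u):=\ell_t(\mathbf A^\star u)+\frac1N\sum_{i=1}^N h_{i,t}(u_i). \tag{1}
$$

Here $\ell_t$ prices a shared output, such as a few feeder voltages, and $h_{i,t}$ is the operating cost of agent $i$. The matrix $\mathbf A^\star$ is unknown.

Khatana, Chang and Wang [1] address problems of this form by alternating control steps with gradient updates of the model. An advantage they stress is that no past data are stored. Their regret statement concerns a model-fitting objective, and the control cost is examined by simulation.

This leaves open whether a controller that keeps little more than its current model can perform as well as one that remembers everything. The question is not only one of identification. A controller can probe the plant in any direction, and a predictive controller can also read future costs. Either resource might compensate for the missing history.

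### A. Literature Review

Online sensitivity estimation for grid control has been studied under persistent excitation [2]. Without that assumption, $\widetilde O(\sqrt T)$ regret for unknown linear plants and changing convex costs is attainable by storing a Gram matrix [3]. Standard methods with nearly linear memory do worse on (1). The regression reductions of [4], [5] give $T^{3/4}$ when combined with gradient descent, and probing followed by a frozen model gives $T^{2/3}$.

Following Raz [6], memory lower bounds were proved for regression from independent Gaussian samples [7], [8] and for convex optimization with an oracle [9]. The closest is Blanchard's [10]. It uses hidden subspaces on nested time scales to show that gradient descent is Pareto-optimal for feasibility problems. In these works, future samples or oracle answers are concealed from the algorithm. To our knowledge, no earlier result determines the regret of a memory-limited controller that can both probe and forecast.

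Our contributions, under Assumptions 1 and 2 below, are the following.

1. **A controller with nearly linear memory** (Theorem 1). It has regret $O(\Gamma_p+N^2\sqrt{T\log T})$ and uses no forecast. Separability allows each experiment to move only a few agents, so the informative experiments are cheap to record.
2. **A lower bound that survives exact forecasts** (Theorem 2). For large $T\ge N^4$ and memory budgets from $N$ to $N^2/(\ln T)^{6+8/\delta}$, the regret is at least $\Gamma_pT^{-\delta}$. Whenever $\Gamma_p$ is the leading term above, the bounds match in both $N$ and $T$ up to $O(T^\delta)$.
3. **A smoothness threshold** (Corollary 1). For $N$ subpolynomial and superpolylogarithmic in $T$, the optimal exponents of $T$ are as follows.

| Memory in bits | $p=1$ | $1<p<4/3$ | $4/3\le p\le2$ |
|---|---|---|---|
| $CN\ln^2T$ to $N^{2-a}$, fixed $a\in(0,1)$ | $3/5$ | $(4-p)/(4+p)$ | $1/2$ |
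| at least $CN^2\ln^2T$ | $1/2$ | $1/2$ | $1/2$ |

Several tools are borrowed. The log-determinant design is from [5], and the sampled information matrix follows [11], [12]. Correcting a model's value and slope separately goes back to Roberts [13]. Our interval system is a radix-$R$ Fenwick tree [14]. Lemma 6 is a random-subspace sampling estimate in the spirit of [15], related to the moment and subsphere arguments of [7], [8].

We restrict only the total memory carried between steps. Computation and communication within a step are free, and we make no claim about bandwidth, privacy or nonlinear plants.

Section II specifies the model. Sections III–V construct and analyze the controller. Section VI proves the lower bound, and Section VII interprets the results for voltage regulation.

### B. Definitions and Notation

Matrices are bold. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_{\mathbf P}^2=v^\top\mathbf Pv$. The orthogonal projection onto a subspace $W$ is $\Pi_W$. The letter $g$ denotes an independent standard Gaussian vector, and $\chi_k$ is the norm of such a vector in $\mathbb R^k$. Positive constants $c,C$ may change between lines and depend only on the number of sensors.

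Multiplying the maximum of the Gaussian density by the volume of a ball gives

$$
\mathbb P(\|b+g\|^2\le ak)\le(ea)^{k/2},\qquad b\in\mathbb R^k,\ a>0. \tag{2}
$$

In particular, $\mathbb P(\chi_k\le\sqrt k/5)\le e^{-k}$.

## II. Agent-Based Model and Memory Constraint

There are $m$ sensors, with $m$ fixed, and $T\ge N\ge2$. We use the linear case of the averaged model in [1], with measurement noise added.

**Assumption 1.** After input $u_t\in[-1,1]^N$ is applied, the controller observes

$$
y_t=\frac1N\sum_{i=1}^N\theta_i^\star u_{i,t}+\nu_t=\mathbf A^\star u_t+\nu_t,
$$

where $\|\theta_i^\star\|\le1$ and the $\nu_t$ are independent $\mathcal N(0,\mathbf I_m)$ vectors.

Let $\mathcal A$ be the set of $m\times N$ matrices whose columns have norm at most $1/N$. Then $\mathbf A^\star\in\mathcal A$.

**Assumption 2.** The functions $\ell_t:\mathbb R^m\to\mathbb R$ and $h_{i,t}:[-1,1]\to\mathbb R$ are fixed in advance, convex and $1$-Lipschitz. For a known $p\in[1,2]$, all $y,s$ and all $\mu\in\partial\ell_t(y)$,

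$$
\ell_t(y+s)-\ell_t(y)-\mu^\top s\le2\|s\|^p. \tag{3}
$$

For $p=1$, condition (3) is automatic. For $p=2$, it holds whenever the gradient is $4$-Lipschitz.

An *$S$-bit controller* has a state $M_t\in\{0,1\}^S$, with $M_1$ fixed. It chooses $u_t$ from $M_t$, the time $t$, a random seed, and the cost functions of all steps $s\ge t$. It computes $M_{t+1}$ from these and $y_t$. Both maps are arbitrary measurable functions. The seed is independent of the instance and the noise, and is not charged to memory. A controller *uses no forecast* if it reads only the current costs.

The regret is

$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\Big[c_t(u_t)-\min_{u\in[-1,1]^N}c_t(u)\Big].
$$

Let $\mathcal R^\star_p(N,T,S)$ be the infimum over $S$-bit controllers of the worst-case regret. The rate in our results satisfies

$$
\Gamma=\Gamma_p=N(T/N)^{\frac{4-p}{4+p}},\qquad
T\Big(\frac N{\sqrt{\Gamma T}}\Big)^{p/2}=\Gamma. \tag{4}
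$$

The second identity explains the rate. After $\Gamma$ probing steps, a gradient update predicts with mean squared error of order $N/\sqrt{\Gamma T}$. At the value (4), the cost of this error equals the cost of probing.

## III. The Control Problem and Its Sparse Reformulation

Fix one step, omit its index, and put $h(u)=N^{-1}\sum_ih_i(u_i)$. The controller holds two models in $\mathcal A$. The *level model* $\mathbf B$ predicts the output at an operating point. The *slope model* $\mathbf A$ predicts the effect of moving away from it.

The operating point is any solution of

$$
\hat u\in\arg\min_{u\in[-1,1]^N}\ \ell\big(\mathbf B\hat u+\mathbf A(u-\hat u)\big)+h(u). \tag{5}
$$

One exists by Kakutani's theorem, because the objective is jointly continuous and is convex in $u$. Put $\hat y=\mathbf B\hat u$. A *move* is a vector $v$ with $\hat u+v\in[-1,1]^N$. Its predicted extra cost is

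$$
G(v)=\ell(\hat y+\mathbf Av)+h(\hat u+v)-\ell(\hat y)-h(\hat u)\ge0.
$$

By optimality in (5), there is $\mu\in\partial\ell(\hat y)$ such that $\hat u$ minimizes $\mu^\top\mathbf Au+h(u)$ on the cube. Thus

$$
G(v)=D(\mathbf Av)+H(v),\qquad H(v)=\sum_iH_i(v_i),
$$

where

$$
D(s)=\ell(\hat y+s)-\ell(\hat y)-\mu^\top s,\qquad
H_i(r)=\frac{h_i(\hat u_i+r)-h_i(\hat u_i)}N+\mu^\top\mathbf A_{:,i}\,r .
$$

The functions $D$ and $H_i$ are convex and nonnegative, and vanish at zero. Let $\mathcal V$ be the set of moves with at most $m+1$ nonzero entries. It is compact and spans $\mathbb R^N$.

**Lemma 1** ***(Sparse moves suffice).*** *For every $m\times N$ matrix $\boldsymbol\Delta$ and every move $v^*$,*

$$
\|\boldsymbol\Delta v^*\|-G(v^*)\le(N+1)\max_{v\in\mathcal V}\big[\|\boldsymbol\Delta v\|-G(v)\big].
$$

*Proof.* Choose a unit vector $\omega$ with $\omega^\top\boldsymbol\Delta v^*=\|\boldsymbol\Delta v^*\|$. Over $a_0,\dots,a_N\ge0$, maximize

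$$
\sum_{i=1}^Na_i\big[\omega^\top\boldsymbol\Delta_{:,i}v_i^*-H_i(v_i^*)\big]-a_0D(\mathbf Av^*)
$$

subject to $\sum_{i=0}^Na_i=1$ and $\sum_{i=1}^Na_iv_i^*\mathbf A_{:,i}=a_0\mathbf Av^*$. Equal weights are feasible and have value $[\|\boldsymbol\Delta v^*\|-G(v^*)]/(N+1)$.

There are $m+1$ equality constraints, so an optimal vertex has at most $m+1$ nonzero weights. For this vertex set $v_i=a_iv_i^*$. Then $v\in\mathcal V$ and $\mathbf Av=a_0\mathbf Av^*$. Convexity gives $G(v)\le a_0D(\mathbf Av^*)+\sum_ia_iH_i(v_i^*)$. Hence $\|\boldsymbol\Delta v\|-G(v)$ is at least the optimal value. ∎

The next lemma is the design argument of [5] in the form we need.

**Lemma 2** ***(Choice of experiments).*** *Let $\mathcal X$ be compact and span $\mathbb R^N$. Let $G$ be continuous on $\mathcal X$ with minimum zero, and let $\gamma>0$. There is a distribution $\pi$ on $\mathcal X$ such that, for every $\boldsymbol\Delta$,*

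$$
\mathbb E_\pi G\le\beta,\qquad
\max_{v\in\mathcal X}\big[\|\boldsymbol\Delta v\|-G(v)\big]\le\beta,\qquad
\mathbb E_\pi\|\boldsymbol\Delta v\|\le2\beta,
$$

*where $\beta=N/\gamma+(\gamma/4)\,\mathbb E_\pi\|\boldsymbol\Delta v\|^2$.*

*Proof.* Minimize $\gamma\mathbb E_\pi G-\ln\det\boldsymbol\Sigma$, where $\boldsymbol\Sigma=\mathbb E_\pi vv^\top$. By compactness and the spanning property, a minimizer exists and has $\boldsymbol\Sigma\succ0$. Differentiating toward the point mass at $v$ yields

$$
\gamma\mathbb E_\pi G+\|v\|_{\boldsymbol\Sigma^{-1}}^2\le N+\gamma G(v).
$$

A zero of $G$ gives the first inequality. The second follows from

$$
\|\boldsymbol\Delta v\|\le\|\boldsymbol\Delta\boldsymbol\Sigma^{1/2}\|_F\|v\|_{\boldsymbol\Sigma^{-1}}
\le\frac\gamma4\|\boldsymbol\Delta\boldsymbol\Sigma^{1/2}\|_F^2+\frac1\gamma\|v\|^2_{\boldsymbol\Sigma^{-1}}\le\beta+G(v).
$$

Averaging over $\pi$ gives the third. ∎

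**Lemma 3** ***(Regret of one step).*** *Take $\pi$ from Lemma 2 with $\mathcal X=\mathcal V$. Draw $v\sim\pi$, and apply $\hat u$ or $\hat u+v/2$ with equal probability. The expected regret of the step is at most*

$$
6\|r\|^p+6N\beta,
$$

*where $r=(\mathbf A^\star-\mathbf B)\hat u$ and $\beta$ is evaluated at $\boldsymbol\Delta=\mathbf A^\star-\mathbf A$.*

*Proof.* Put $\bar c=\ell(\hat y)+h(\hat u)+\mu^\top r$. Since $\mathbf A^\star(\hat u+v)=\hat y+r+\mathbf Av+\boldsymbol\Delta v$ and $\ell$ is $1$-Lipschitz,

$$
\big|c(\hat u+v)-\bar c-D(r+\mathbf Av)-H(v)\big|\le\|\boldsymbol\Delta v\|. \tag{6}
$$

By (3), (6) and convexity,

$$
c(\hat u)-\bar c\le2\|r\|^p,\qquad
c(\hat u+v/2)-\bar c\le\tfrac12\big[D(2r)+G(v)+\|\boldsymbol\Delta v\|\big].
$$

The expected cost is therefore at most $\bar c+4\|r\|^p+\frac32\beta$.

Write a true minimizer as $\hat u+2v^*$. Convexity gives $2D(\mathbf Av^*)\le D(r+2\mathbf Av^*)+D(-r)$ and $2H(v^*)\le H(2v^*)$. By (6) and Lemmas 1 and 2,

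$$
c(\hat u+2v^*)-\bar c\ge2G(v^*)-2\|\boldsymbol\Delta v^*\|-D(-r)\ge-2(N+1)\beta-2\|r\|^p .
$$

Subtracting proves the lemma. ∎

## IV. Online Model Update Algorithm

The level model uses a projected gradient step. The slope model uses an information matrix represented by a list $\mathcal L$ of vectors:

$$
\mathbf P=4N\mathbf I+\sum_{\zeta\in\mathcal L}\zeta\zeta^\top .
$$

Only $\mathbf A$, $\mathbf B$ and $\mathcal L$ are retained. Initially the matrices are zero and the list is empty. Stored numbers are rounded toward zero to multiples of $T^{-10}$, which preserves sparsity and membership in $\mathcal A$.

> **Algorithm 1: Model updates**
>
> *Level update, given $(u,y)$ and a step size $\eta$:*
> - Replace $\mathbf B$ by the Frobenius projection of $\mathbf B+\eta(y-\mathbf Bu)u^\top$ onto $\mathcal A$.
>
> *Slope update, given $(v,z)$ with $\|v\|^2\le4N$:*
> - Compute $\rho=v^\top\mathbf P^{-1}v\le1$ and $\widetilde{\mathbf A}=\mathbf A+(z-\mathbf Av)v^\top\mathbf P^{-1}$.
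> - If $\rho\ge1/T$, append $v/\sqrt{2\rho}$ to $\mathcal L$ with probability $\rho$. Let $\mathbf P_+$ be the resulting information matrix.
> - Replace $\mathbf A$ by the minimizer of $\|(\mathbf X-\widetilde{\mathbf A})\mathbf P_+^{1/2}\|_F$ over $\mathbf X\in\mathcal A$.

**Lemma 4** ***(Error of the level model).*** *Suppose the first $T_1$ inputs are independent uniform sign vectors. Use $\eta_t=1/t$ for $t\le T_1$ and $\eta_t=1/\sqrt{TT_1}$ afterwards. For any causal choice of the later inputs,*

$$
\sum_{t>T_1}\mathbb E\|(\mathbf A^\star-\mathbf B_t)u_t\|^2\le CN\sqrt{T/T_1}.
$$

*Proof.* Let $b_t=\mathbb E\|\mathbf A^\star-\mathbf B_t\|_F^2$. The projection is nonexpansive, $\|u_t\|^2\le N$, and $\mathbb E\|y_t-\mathbf B_tu_t\|^2\le4+m$. Hence

$$
b_{t+1}\le b_t-2\eta_t\mathbb E\|(\mathbf A^\star-\mathbf B_t)u_t\|^2+CN\eta_t^2. \tag{7}
$$

The last term also absorbs the rounding error, because $\eta_t\ge1/T$.

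For $t\le T_1$, (7) reads $b_{t+1}\le(1-2/t)b_t+CN/t^2$, and induction gives $b_{t+1}\le CN/t$. Now sum (7) over $t>T_1$, using $b_{T_1+1}\le CN/T_1$. ∎

**Lemma 5** ***(Error and size of the slope model).*** *Suppose that at each of at most $T$ slope updates, conditionally on the past and $v_t$, the vector $z_t$ has mean $\mathbf A^\star v_t$ and second moment at most $C$. Then $|\mathcal L|\le CN\ln T$ always, and*

$$
\sum_t\mathbb E\|(\mathbf A^\star-\mathbf A_t)v_t\|^2\le CN\ln T .
$$

*Proof.* Each stored vector has squared norm at most $2NT$, so $\|\mathbf P\|\le4N(1+T^2)$. An insertion multiplies $\det\mathbf P$ by $3/2$ before rounding, and by at least $4/3$ after it. Thus $(4/3)^{|\mathcal L|}\le(1+T^2)^N$, which bounds the list. The insertion rule then gives

$$
\mathbb E\sum_t\rho_t\le1+\mathbb E|\mathcal L|\le CN\ln T. \tag{8}
$$

Consider one update, and condition on the past and $v$. Put $\boldsymbol\Delta=\mathbf A^\star-\mathbf A$, $\widetilde{\boldsymbol\Delta}=\mathbf A^\star-\widetilde{\mathbf A}$, $\xi=z-\mathbf A^\star v$ and $\Phi=\|\boldsymbol\Delta\mathbf P^{1/2}\|_F^2$. Expanding the squares,

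$$
\mathbb E\|\widetilde{\boldsymbol\Delta}\mathbf P^{1/2}\|_F^2=\Phi-(2-\rho)\|\boldsymbol\Delta v\|^2+\rho\,\mathbb E\|\xi\|^2,
$$

$$
\mathbb E\|\widetilde{\boldsymbol\Delta}v\|^2=(1-\rho)^2\|\boldsymbol\Delta v\|^2+\rho^2\,\mathbb E\|\xi\|^2 .
$$

The insertion coin is independent of $\xi$, and before rounding $\mathbb E\mathbf P_+\preceq\mathbf P+vv^\top/2$. The projection does not increase the $\mathbf P_+$-distance to $\mathbf A^\star$. Rounding adds at most $C/T$ in expectation, since $\|\mathbf P_+\|\le CT^3$ and $\mathbb E\|\widetilde{\boldsymbol\Delta}\|_F^2\le C$. Therefore

$$
\mathbb E\Phi_+\le\Phi-\tfrac12\|\boldsymbol\Delta v\|^2+C\rho+C/T .
$$

Initially $\Phi\le4$. Sum over the updates and apply (8). ∎

## V. Controller with Nearly Linear Memory

> **Algorithm 2: Control with sparse experiments**
>
> Set $T_1=\lceil\Gamma\rceil$ and $\gamma=\sqrt{T/\ln T}$. Take $\eta_t$ from Lemma 4.
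>
> For $t\le T_1$, apply a uniform sign vector and perform the level update.
>
> For $t>T_1$:
> - Compute $\hat u_t$ from (5), and $\pi_t$ from Lemma 2 with $\mathcal X=\mathcal V$.
> - Draw $v_t\sim\pi_t$ and an independent uniform sign $s_t$.
> - Apply $u_t=\hat u_t+(1+s_t)v_t/4$ and observe $y_t$.
> - Perform the level update with $(u_t,y_t)$ and the slope update with $(v_t,4s_ty_t)$.

**Theorem 1** ***(Regret of Algorithm 2).*** *Let Assumptions 1 and 2 hold, and let $T\ge N\ge2$. Algorithm 2 uses no forecast, retains at most $CN\ln^2T$ bits, and satisfies*

$$
\mathcal R_T\le C\Big(N^{\frac{2p}{4+p}}\,T^{\frac{4-p}{4+p}}+N^2\sqrt{T\ln T}\Big).
$$

*Proof.* Given the past and $v_t$, the vector $4s_ty_t$ has mean

$$
2\mathbf A^\star(\hat u_t+v_t/2)-2\mathbf A^\star\hat u_t=\mathbf A^\star v_t
$$

and second moment at most $16(1+m)$. So Lemma 5 applies. Each listed vector has at most $m+1$ nonzero entries and takes $O(\ln T)$ bits. The two matrices take $O(N\ln T)$ bits. This proves the memory bound.

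The first $T_1$ steps contribute at most $4T_1$ to the regret. For the others we use Lemma 3. By Lemma 5,

$$
\sum_{t>T_1}\mathbb E\beta_t\le NT/\gamma+C\gamma N\ln T\le CN\sqrt{T\ln T}. \tag{9}
$$

Since $u_t=\hat u_t$ with conditional probability at least $1/2$, Lemma 4 gives $\sum_{t>T_1}\mathbb E\|r_t\|^2\le CN\sqrt{T/\Gamma}$. By Jensen's inequality and (4),

$$
\sum_{t>T_1}\mathbb E\|r_t\|^p\le T\big(CN/\sqrt{\Gamma T}\big)^{p/2}\le C\Gamma .
$$

Adding these contributions proves the theorem. ∎

For comparison we record the rate with ample memory. The arguments are standard.

**Proposition 1** ***(Ample memory).*** *For every $S$, $\mathcal R^\star_p\ge\sqrt T/4$. With $CN^2\ln^2T$ bits and no forecast, regret $CN\sqrt{T\ln T}$ is attainable.*

*Proof.* For the upper bound, apply Lemma 2 on the whole cube, with $G(u)$ equal to $\ell(\mathbf Au)+h(u)$ minus its minimum. Apply $u\sim\pi$ and perform the slope update with $(u,y)$. If $u^*$ is a true minimizer, the regret of the step is at most

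$$
\mathbb E_\pi G+\mathbb E_\pi\|\boldsymbol\Delta u\|+\|\boldsymbol\Delta u^*\|-G(u^*)\le4\beta .
$$

Sum as in (9). Each listed vector now takes $O(N\ln T)$ bits.

For the lower bound, let $\ell_t$ be the first coordinate and $h_{i,t}=0$. Give all agents the same gain $\pm1/(2\sqrt T)$ on that sensor, and zero gain on the others. The two observation laws have relative entropy at most $1/2$, hence total variation at most $1/2$. If $\bar u_t$ is the mean input, the two regrets sum to

$$
\frac1{2\sqrt T}\sum_t\big(2+\mathbb E_+\bar u_t-\mathbb E_-\bar u_t\big)\ge\frac{\sqrt T}2 .\qquad∎
$$

## VI. Limits of Predictive Control without Stored Data

The lower bound asks the agents to follow set-points that avoid a random subspace for an interval of time. Learning the plant along that subspace then requires costly probing. Once the interval ends, the subspace is absent from the forecast and is too large to store.

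The following lemma shows that the remaining uncertainty then acts like a smaller uncertainty in every direction.

**Lemma 6** ***(Sampling by a random subspace).*** *Let $d$ be even with $2\le d\le n/2$, and put $\tau^2=d/(200n)$. Suppose a measurable $F:\mathbb R^n\to[0,1]$ satisfies $\sup_b\mathbb EF(b+\tau g)\le\alpha$. For a uniformly random $d$-dimensional subspace $W$,*

$$
\mathbb E_W\big[\mathbb E_gF(\Pi_Wg)\big]^{d/2}\le\big(C\sqrt d\,\alpha+e^{-d/2}\big)^{d/2}.
$$

*Proof.* The left side equals $\mathbb E\prod_{i\le d/2}F(z_i)$, where $z_i=\Pi_Wg_i$ for independent $g_i$. It suffices to bound each $\mathbb E[F(z_i)\mid z_1,\dots,z_{i-1}]$ by $C\sqrt d\,\alpha+e^{-d/2}$.

Let $U$ be the span of the earlier vectors. By rotation invariance, $W$ is conditionally the sum of $U$ and a uniform subspace of $U^\perp$ of dimension $k=d-i+1\ge d/2$. Thus $z_i$ has the conditional law of $\Pi_Ug+\chi_k\omega$, where $\omega$ is uniform on the unit sphere of $U^\perp$ and the three variables are independent. With $f(r)=\mathbb EF(\Pi_Ug+r\omega)$, we must bound $\mathbb Ef(\chi_k)$.

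Let $n'=\dim U^\perp\ge n/2$. For $s\ge\tau$, the vector $\Pi_Ug+s\chi_{n'}\omega$ is Gaussian with covariance at least $\tau^2\mathbf I$. Its law is a mixture of translates of $\mathcal N(0,\tau^2\mathbf I)$, so $\mathbb Ef(s\chi_{n'})\le\alpha$. Integrating over $s$,

$$
\frac\alpha\tau\ge\int_\tau^\infty\mathbb Ef(s\chi_{n'})\frac{ds}{s^2}
=\mathbb E\Big[\chi_{n'}\int_{\tau\chi_{n'}}^\infty f(r)\frac{dr}{r^2}\Big]
\ge c\sqrt n\int_{r_0}^\infty f(r)\frac{dr}{r^2},
$$

where $r_0=2\tau\sqrt n=\sqrt{d/2}/5$. The last step uses $\mathbb P(\sqrt{n'}/5\le\chi_{n'}\le2\sqrt n)\ge1/2$, which follows from (2) and Markov's inequality. The final integral is therefore at most $C\alpha/\sqrt d$.

The densities $\varphi_k$ of $\chi_k$ are uniformly bounded and satisfy $r^2\varphi_k(r)=k\varphi_{k+2}(r)$. Hence $\varphi_k(r)\le Cd/r^2$, and

$$
\mathbb Ef(\chi_k)\le\mathbb P(\chi_k<r_0)+C\sqrt d\,\alpha\le e^{-d/2}+C\sqrt d\,\alpha .\qquad∎
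$$

**Theorem 2** ***(Lower bound with exact forecasts).*** *For every $\delta\in(0,1)$ there is $T_0$ such that, if*

$$
T\ge\max\{T_0,N^4\},\qquad N\le S\le\frac{N^2}{(\ln T)^{6+8/\delta}},
$$

*then for every $p\in[1,2]$,*

$$
\mathcal R^\star_p(N,T,S)\ge N^{\frac{2p}{4+p}}\,T^{\frac{4-p}{4+p}-\delta}.
$$

*Proof.* We construct a random instance and prove three claims about it. All estimates are for large $T$ and are uniform in the controller's seed, which we fix.

**Parameters.** Put

$$
\Lambda=\ln T,\quad n=\lfloor N/2\rfloor,\quad q=4\lfloor n/16\rfloor,\quad R=\lceil\Lambda^{4/\delta}\rceil,\quad d=2\Big\lfloor\frac n{4R\Lambda}\Big\rfloor .
$$

The hypotheses give $\Gamma\ge N^2$, $d\ge c\Lambda^5$ and $d^2\ge cS\Lambda^4$.

Let $L$ be the least positive integer with $J:=R^L\ge\sqrt{T/\Gamma}$. Then $L\le\Lambda$, $J\le R\sqrt{T/\Gamma}$ and $qJ\le T$. Set

$$
w=\Big\lfloor\frac T{qJ}\Big\rfloor,\quad
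\tau^2=\frac d{200n},\quad
\sigma_0^2=\frac{dN}{16\Lambda\Gamma},\quad
\sigma_k=\tau^k\sigma_0,\quad
\varepsilon=\frac{\sigma_L\sqrt n}N .
$$

We have $1/(R\Lambda^2)\le\tau^2\le1/R$ and $\Lambda^{2L}\le J^{\delta/2}\le T^{\delta/2}$. So $T^{-\delta/2}/J\le\tau^{2L}\le1/J$. Absorbing powers of $\Lambda$ into $T^{\delta/4}$ gives $\varepsilon^2\ge T^{-3\delta/4}N/\sqrt{\Gamma T}$. These bounds and (4) yield

$$
\sigma_0\le1/\Lambda,\qquad w\varepsilon^2\le1,\qquad T\varepsilon^p\ge\Gamma T^{-3\delta/4}. \tag{10}
$$

**Plant and costs.** Only the first sensor has nonzero gains. Write $u=(x,u')$ with $x\in[-1,1]^n$. The first $n$ agents have gains $\vartheta\sim\mathcal N(0,\sigma_0^2\mathbf I)$, and the others have gain one. By (10), $\vartheta\in[-1,1]^n$ with probability $1-o(1)$.

Let $\ell(y)=|y|^p/4$ on $[-1,1]$, extended by its tangent lines. For set-points $\bar x_t\in[-1,1]^n$, define

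$$
c_t(u)=\ell\Big(\frac{\vartheta^\top x+\mathbf 1^\top u'}N\Big)+\frac{\|x-\bar x_t\|^2}{4N}. \tag{11}
$$

These costs satisfy Assumption 2. When $\vartheta$ lies in the cube, $u'$ can cancel $\vartheta^\top\bar x_t$. The optimal cost is then zero, and regret equals cost.

**Set-points.** Divide the first $Jqw\ge T/2$ steps into $J$ *periods*, numbered from zero. Each period has $q$ *blocks* of $w$ steps. Any remaining steps have zero cost. Consider the intervals of periods

$$
\big[aR^{L-k+1},\ aR^{L-k+1}+bR^{L-k}\big),\qquad 1\le k\le L,\quad 0\le a<R^{k-1},\quad 1\le b<R .
$$

Each period belongs to fewer than $LR$ of them. The base-$R$ digits of $j$ split $[0,j)$ into consecutive intervals $I_1,\dots,I_L$, each either empty or in this family.

Give each interval $I$ a uniformly random $d$-dimensional subspace $W_I\subset\mathbb R^n$. These are independent of one another and of $\vartheta$. The space $V_j=\bigcap_{I\ni j}W_I^\perp$ has dimension at least $n/2$.

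In $V_j$ choose $q$ mutually orthogonal vectors of $[-1,1]^n$, each of norm at least $\sqrt n/2$. To do so, intersect the cube with the part of $V_j$ orthogonal to the earlier choices, and take the lexicographically largest point. This is a vertex of a section of dimension at least $n/4$, so at least $n/4$ of its coordinates are $\pm1$.

Use these vectors as the set-points of the $q$ blocks of period $j$. Two properties follow:

- All set-points during $I$ are orthogonal to $W_I$.
- The set-points after $I$ are jointly independent of $W_I$.

*Claim 1. Fix the set-points, a subspace $W$, and the controller's state at the start of a time interval. Let $\vartheta$ have any prior $\mathcal N(b_0,\sigma^2\mathbf I)$. Conditionally on the observations in that interval and on $\Pi_{W^\perp}\vartheta$, every $F\ge0$ satisfies*

$$
\mathbb E[F(\vartheta)\mid\cdot\,]\le\exp\Big(\frac{\sigma^2}{2N^2}\sum_t\|\Pi_Wx_t\|^2\Big)\sup_b\mathbb EF(b+\sigma\Pi_Wg).
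$$

*Proof.* Inputs are functions of earlier observations. The conditional law of $\Pi_W\vartheta$ is therefore Gaussian on $W$, with precision $\sigma^{-2}\mathbf I+\mathbf Q$ and $\mathbf Q=N^{-2}\sum_t(\Pi_Wx_t)(\Pi_Wx_t)^\top$. Compare it with the Gaussian of the same mean and covariance $\sigma^2\mathbf I$. The density ratio is at most $\det(\mathbf I+\sigma^2\mathbf Q)^{1/2}\le e^{\sigma^2\operatorname{tr}\mathbf Q/2}$. ∎

*Claim 2. Let $c_0=e^{-25}$. Fix the set-points and the state at the start of a period. If $\vartheta\sim\mathcal N(b_0,\sigma_L^2\mathbf I)$, the average cost per step in that period is at most $c_0\varepsilon^p$ with probability at most $e^{-q}$.*

*Proof.* Average the inputs within each block. Let $\mathbf X$ have the averaged $x$-parts as columns, and let $\bar{\mathbf X}$ have the set-points as columns. Let $\bar y_1,\dots,\bar y_q$ be the noise-free outputs at the averaged inputs.

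On the stated event, convexity of (11) and $\varepsilon\le1$ give

$$
\|\mathbf X-\bar{\mathbf X}\|_F^2\le4Nc_0q\le nq/64,\qquad \sum_{i=1}^q\ell(\bar y_i)\le c_0q\varepsilon^p .
$$

The second bound implies that some set $\mathcal B$ of $q/2$ blocks has $|\bar y_i|\le\sqrt{8c_0}\,\varepsilon$ for all $i\in\mathcal B$.

Condition on the observations, which fixes $\mathbf X$, and suppose the first bound holds. Fix $\mathcal B$. All $q/2$ singular values of $\bar{\mathbf X}_{\mathcal B}$ are at least $\sqrt n/2$. Mirsky's inequality bounds the sum of squared differences of ordered singular values by the squared Frobenius distance. Hence at least $q/4$ singular values of $\mathbf X_{\mathcal B}$ are at least $\sqrt n/4$.

Under any law $\mathcal N(b,\sigma_L^2\mathbf I)$ for $\vartheta$, the vector $(\bar y_i)_{i\in\mathcal B}$ thus has $q/4$ principal components with standard deviation at least $\varepsilon/4$. By (2), its squared norm is at most $4c_0q\varepsilon^2$ with probability at most $(256ec_0)^{q/8}$.

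Apply Claim 1 with $W=\mathbb R^n$. Its factor is at most $e^{qw\varepsilon^2/2}\le e^{q/2}$. A union bound over $\mathcal B$ gives $2^qe^{q/2}(256ec_0)^{q/8}\le e^{-q}$. ∎

Now fix a period $j$ and its preceding intervals $I_1,\dots,I_L$. Call a period *cheap* if its average cost is at most $c_0\varepsilon^p/2$. Call an interval *quiet* if $\sum_t\|x_t-\bar x_t\|^2\le4N\Gamma$ over its steps. Let $\mathcal K$ be the set of gain vectors in $[-1,1]^n$ for which the inputs actually applied in period $j$ would be cheap. This set is determined by those inputs.

For fixed set-points, start the controller in state $M$ at the end of $I_k$, or at time one if $k=0$. Define

$$
F_k(M,\vartheta;r)=\mathbb P_\vartheta\big(I_{k+1},\dots,I_L\text{ are quiet and }\operatorname{dist}(\vartheta,\mathcal K)\le r\big),
$$

where the probability is over the noise. With $\eta=T^{-3}$, put

$$
\alpha_k=\sup_{M,b}\ \mathbb EF_k(M,b+\sigma_kg;k\eta).
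$$

The function $F_k$ depends only on the set-points after $I_k$. Both $F_k$ and $\alpha_k$ are therefore independent of $W_{I_k}$, although the controller reads the whole forecast.

The cost (11) is $1$-Lipschitz in $\vartheta$, and $L\eta\le c_0\varepsilon^p/2$ by (10). So Claim 2 gives

$$
\alpha_L\le e^{-q}\le e^{-d/2}. \tag{12}
$$

*Claim 3. For each $1\le k\le L$, with probability at least $1-1/T$ over the subspaces,*

$$
\alpha_{k-1}\le e^{d/(4\Lambda)}\big(\alpha_k+e^{-d/2}\big).
$$

*Proof.* If $I_k$ is empty, then $\alpha_{k-1}\le\alpha_k$, because a wider Gaussian is a mixture of translates of a narrower one. Otherwise write $W=W_{I_k}$ and $\sigma=\sigma_{k-1}$.

During $I_k$ we have $\Pi_Wx_t=\Pi_W(x_t-\bar x_t)$. If the interval is quiet, the factor in Claim 1 is at most $\exp(2\sigma_0^2\Gamma/N)=e^{d/(8\Lambda)}$. The observations determine both whether it is quiet and the state at its end. Hence

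$$
\alpha_{k-1}\le e^{d/(8\Lambda)}\sup_{M,b}\ \mathbb E_gF_k\big(M,b+\sigma\Pi_Wg;(k-1)\eta\big). \tag{13}
$$

We reduce this supremum to a finite maximum. The integrand vanishes unless its parameter has norm at most $\sqrt n+1$. By the Gaussian tail bound, centers with $\|b\|>T$ give an expectation of at most $e^{-d}$. Cover the other centers by an $\eta$-net with at most $(3T^4)^n$ points.

If $\|\vartheta-\vartheta'\|\le\eta$, the log-likelihood ratio of the observations under $\vartheta$ relative to $\vartheta'$ is $\sum_t(\mu_t\nu_{t,1}+\mu_t^2/2)$, with predictable $|\mu_t|\le\eta$. Under $\vartheta$ it exceeds one with probability at most $e^{-1/(8T\eta^2)}\le e^{-d}$. Together with the triangle inequality for the distance to $\mathcal K$, this gives

$$
F_k(M,\vartheta;(k-1)\eta)\le e\,F_k(M,\vartheta';k\eta)+e^{-d}. \tag{14}
$$

Condition on all subspaces except $W$. For each state $M$ and net point $b$, apply Lemma 6 to $z\mapsto F_k(M,b+\sigma z;k\eta)$ with $\alpha=\alpha_k$. By Markov's inequality and a union bound, with probability at least $1-1/T$, all these pairs satisfy

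$$
\mathbb E_gF_k(M,b+\sigma\Pi_Wg;k\eta)\le\big(T\,2^S(3T^4)^n\big)^{2/d}\big(C\sqrt d\,\alpha_k+e^{-d/2}\big). \tag{15}
$$

Combining (13)–(15),

$$
\alpha_{k-1}\le\exp\Big(\frac d{8\Lambda}+\frac{C(S+n\Lambda)}d\Big)\big(\alpha_k+e^{-d/2}\big).
$$

Since $n\le S$ and $d^2\ge cS\Lambda^4$, the second term in the exponent is at most $d/(8\Lambda)$. ∎

**Completion of the proof.** Iterate Claim 3 from (12), using $L\le\Lambda$. With probability at least $1-L/T$, we obtain $\alpha_0\le(L+1)e^{-d/4}$.

If the total cost is at most $\Gamma$, every interval is quiet by (11). Thus, uniformly in $j$,

$$
\mathbb P\big(\vartheta\in[-1,1]^n,\ \text{total cost}\le\Gamma,\ \text{period }j\text{ is cheap}\big)\le\frac LT+(L+1)e^{-d/4}=o(1).
$$

Average over $j$ and apply Markov's inequality. With probability $1-o(1)$, the plant is admissible and either the total cost exceeds $\Gamma$ or at least half of the periods are not cheap. In the latter case the cost is at least $c_0\varepsilon^pT/8$.

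Average over the seed and condition on admissibility. By (10), some fixed admissible instance has

$$
\mathcal R_T\ge\tfrac12\min\{\Gamma,\ c_0T\varepsilon^p/8\}\ge\Gamma T^{-\delta}.\qquad∎
$$

**Corollary 1** ***(The threshold $p=4/3$).*** *Fix $p\in[1,2]$ and $a\in(0,1)$. Let $T\to\infty$ with $\ln N/\ln T\to0$ and $\ln N/\ln\ln T\to\infty$. Under Assumptions 1 and 2,*

$$
\frac{\ln\mathcal R_p^\star(N,T,S)}{\ln T}\longrightarrow
\begin{cases}
\max\Big\{\dfrac12,\dfrac{4-p}{4+p}\Big\}, & CN\ln^2T\le S\le N^{2-a},\\[2ex]
\dfrac12, & S\ge CN^2\ln^2T .
\end{cases}
$$

*The same limits hold for controllers that use no forecast.*

*Proof.* In the first range, the hypotheses of Theorem 2 eventually hold for every fixed $\delta$. Combine it with Theorem 1 and Proposition 1, using $N=T^{o(1)}$. The second range follows from Proposition 1. Both upper bounds use no forecast, and both lower bounds allow one. ∎

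## VII. Application Example

Consider a linearized feeder in which $u_i$ is a normalized injection and $y$ collects voltage deviations at a few monitored buses. The instance (11) has a direct reading. Half of the units pay a quadratic charge for leaving a published schedule, and the rest balance the voltage at no charge.

Suppose the operator penalizes the absolute voltage deviation. Then $p=1$, and in the regime of Corollary 1 the worst-case regret with nearly linear memory is $T^{3/5+o(1)}$. Publishing the entire schedule in advance does not improve this exponent. Retaining an information matrix lowers it to $1/2$.

Suppose instead that the penalty is a Huber function of the distance to the permitted voltage band. Then $p=2$, and Algorithm 2 attains the exponent $1/2$ with nearly linear memory. After the initial probing phase, each experiment moves at most $m+1$ units away from the operating point.

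These are asymptotic worst-case statements. They do not assert that measured load profiles resemble the schedules of Section VI.

## VIII. Conclusion

For static linear networks with noisy measurements and separable convex input costs, we determined the regret exponent of predictive control with subquadratic memory, in the regime of Corollary 1. A gradient model update with a short list of sparse experiments attains this exponent. It equals the unrestricted exponent exactly when the output cost is smooth of order at least $4/3$. Below that threshold, neither probing nor an exact forecast removes the gap.

Three questions remain open: the optimal power of $N$ in the $\sqrt T$ term, an implementation of Algorithm 2 with limited neighbor communication, and the extension to nonlinear local models.
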